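# Beyond Chains and Trees: The Worst-Case Chvátal–Gomory Rank of No-Good Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** With binary first-stage variables, generalized dual decomposition leads to the convex envelope of the indicator function of a set $A\subseteq\{0,1\}^n$, and to the convex hull of the binary points outside $A$. Zhang and Jiang (2026) describe the envelope of chains and 2-trees with half-integral coefficients. We determine how fast this simplicity is lost for general $A$, in the worst case over all dimensions. For sets of at most $k$ points, the largest denominator in the envelope is $2^{\Theta(k^{1/3})}$, and the largest Chvátal–Gomory rank of the no-good cuts is $\Theta(k^{1/3})$. For sets that induce a subgraph of the cube of treewidth at most $\tau$, these quantities are $2^{\Theta(\sqrt\tau)}$ and $\Theta(\sqrt\tau)$. The upper bounds on the rank hold for every rational relaxation inside the unit cube. The best earlier rank bound in terms of treewidth that we know of is $\tau+2\tau^{\tau/2}$.

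## 1. Introduction

We consider a nonempty set $A\subsetneq\{0,1\}^n$ of forbidden points, the polytope $P_A:=\operatorname{conv}(\{0,1\}^n\setminus A)$, and its relaxation by no-good cuts,
$$
R_A:=\Big\{\mathbf x\in[0,1]^n:\ \sum_{i=1}^n|x_i-v_i|\ge 1\quad\forall \mathbf v\in A\Big\}.\tag{NG}
$$
Here $|x_i-v_i|$ stands for $x_i$ if $v_i=0$ and for $1-x_i$ if $v_i=1$.

These objects appear in exact dual decomposition of stochastic programs with binary first-stage variables (Cifuentes et al. 2024, Zhang and Jiang 2026). There the regularizer of each scenario vanishes outside the set $A$ of subproblem solutions found so far. Zhang and Jiang (2026, Section 3.2.1) reduce its convexification to the convex envelope of the indicator function $I_A$, whose zero set is $P_A$. They give closed forms for chains, with slopes $0,\pm1$, and for 2-trees, where $\pm\frac12$ also occurs. However, every set $A$ can arise in the first iteration: take one scenario with cost $\sum_i|x_i-v_i|$ for each $\mathbf v\in A$.

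We ask how complicated the description becomes for general $A$. We measure this by the size of the coefficients, and by the number of rounds of Chvátal–Gomory (CG) cuts needed to pass from (NG) to $P_A$.

One line of earlier work studies the size of formulations. Angulo et al. (2015) give extended formulations of $P_A$ of size $O(n|A|)$, so optimization over $P_A$ is easy. Angulo (2026) studies facet counts, extension complexity, and the violation of valid inequalities by points of (NG).

A second line studies CG rank. In terms of the dimension, polytopes in the cube have rank $O(n^2\log n)$ (Eisenbrand and Schulz 2003), and some have rank $\Omega(n^2)$ (Rothvoß and Sanità 2017). Cornuéjols and Lee (2018) prove that the rank is at most 4 when $A$ induces a subgraph of treewidth at most 2.

The closest work to ours is Benchetrit et al. (2018). For treewidth $\tau$, they bound the coefficients by $2\tau^{\tau/2}$ and the rank by $\tau+2\tau^{\tau/2}$. For $|A|=k$, their argument bounds the coefficients by $2^{O(\sqrt k\log k)}$. They also construct an example in dimension $2m+2$ with right-hand side $2^{m+1}$ and rank $\Omega(m/\log m)$.

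This paper finds the correct orders of growth. We prove the following.

1. Every affine piece of the envelope has denominator at most $2^{O(\min\{k^{1/3},\sqrt{\tau+1}\})}$, where $k$ is the size of $A$ and $\tau$ is its treewidth.
2. Every rational relaxation of $P_A$ inside the cube has CG rank $O(\min\{k^{1/3},\sqrt{\tau+1}\})$.
3. One explicit family attains both bounds in both parameters. Its rank keeps the same order after the convex hulls for all of its chains and induced forests are added.
4. For sets of bounded notch, the rank is at most logarithmic in the coefficient size, whereas Benchetrit et al. (2018) prove a linear bound. Notch 4 already allows unbounded coefficients, which answers a question of theirs.

Section 2 states the main theorems. Section 3 develops the upper bounds, Section 4 presents the extremal family, Section 5 gives two extensions, and Section 6 concludes. The Appendix contains the proofs.

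**Notation.** We write $[n]:=\{1,\dots,n\}$, identify $S\subseteq[n]$ with its incidence vector, and put $a(S):=\sum_{i\in S}a_i$. The treewidth $\operatorname{tw}(A)$ is that of the graph on $A$ that joins points differing in one coordinate. Logarithms are in base 2 unless written $\ln$. Implied constants are absolute unless stated otherwise.

## 2. Envelopes and No-Good Cuts

A *piece* of $I_A$ is an affine function $\ell$ with $\ell\le I_A$ on $\{0,1\}^n$ and with equality at $n+1$ affinely independent binary points. By linear programming duality, the convex envelope of $I_A$ on $[0,1]^n$ is the maximum of its pieces. Its zero set is $P_A$ (Zhang and Jiang 2026, Proposition 7), so
$$
P_A=\{\mathbf x\in[0,1]^n:\ \ell(\mathbf x)\le0\ \text{ for every piece }\ell\}.\tag{1}
$$
The *denominator* of a piece is the least common denominator of its coefficients. We let $q(A)$ be the largest denominator of a piece.

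**Example 1 (Chains and 2-Trees).** Proposition 8 of Zhang and Jiang (2026) gives $q(A)=1$ for chains. For the 2-tree $A=\{100,010,110,111\}$, their Proposition 9 gives the piece $\frac12(x_1+x_2-x_3)$. After complementing $x_1$ and $x_2$, this piece reads $1-\frac12(x_1+x_2+x_3)$. $\square$

The *CG closure* of a rational polytope $R$ is
$$
R':=\Big\{\mathbf x:\ \mathbf c^\top\mathbf x\ge\big\lceil\min_{\mathbf y\in R}\mathbf c^\top\mathbf y\big\rceil\quad\forall\mathbf c\in\mathbb Z^n\Big\},
$$
with $\varnothing':=\varnothing$, and $R^{(\rho)}$ is its $\rho$-th iterate. A *relaxation* of $P_A$ is a rational polytope $R\subseteq[0,1]^n$ whose binary points are exactly those outside $A$. Its *rank* is the least $\rho$ with $R^{(\rho)}=P_A$.

One parameter controls both the denominators and the rank:
$$
\omega(A):=\min\big\{|A|^{1/3},\ (\operatorname{tw}(A)+1)^{1/2}\big\}\ \ge 1.
$$

**Theorem 1 (Upper Bounds).** *There is an absolute constant $C$ such that, for every $n$ and every nonempty $A\subsetneq\{0,1\}^n$, we have $q(A)\le2^{C\omega(A)}$, and every relaxation of $P_A$ has rank at most $C\omega(A)$.*

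**Theorem 2 (Lower Bounds).** *For every integer $s\ge1$ there is a set $A_s\subseteq\{0,1\}^{3s}$ with $|A_s|\le8s^3$ and $\operatorname{tw}(A_s)\le5s^2$ such that $q(A_s)\ge2^s$ and $R_{A_s}$ has rank greater than $s/6$.*

Taking $s=\lfloor k^{1/3}/2\rfloor$ or $s=\lfloor\sqrt{\tau/5}\rfloor$ gives matching rates.

**Corollary 1 (Sharp Rates).** *Over all dimensions and all $A$ with $|A|\le k$, the maximum of $\log q(A)$ and the maximum rank of $R_A$ are both $\Theta(k^{1/3})$ as $k\to\infty$. Over all dimensions and all $A$ with $\operatorname{tw}(A)\le\tau$, both are $\Theta(\sqrt\tau)$ as $\tau\to\infty$.*

The rank bounds also apply to the epigraph of $I_A$ when the epigraph variable is treated as binary. That epigraph is the $(n+1)$-cube with $A\times\{0\}$ removed. This set has the same size and treewidth as $A$, and $R_A$ is a face of its no-good relaxation.

## 3. Upper Bounds

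For a weight vector $\mathbf a\in\mathbb R^n_+$, call $S\subseteq[n]$ *light* if $a(S)<1$ and *tight* if $a(S)=1$. Complementing variables preserves denominators, treewidth and rank, so we may work in the following normal form.

**Proposition 1 (Normal Form).** *Every nonzero piece of $I_A$ becomes $1-\mathbf a^\top\mathbf x$ with $\mathbf a\ge\mathbf 0$ after complementing suitable variables. In these coordinates, every light set belongs to $A$, and the tight sets span $\mathbb R^n$.*

### 3.1. Denominators

Small weights create many light sets, and these sets are highly connected in the cube. This limits the number of small weights.

**Proposition 2 (Few Small Weights).** *Let $\mathbf a\ge\mathbf 0$, suppose that every light set belongs to $A$, and write $\omega:=\omega(A)$.*

1. *At most $O(\omega)$ coordinates have weight below $1/3$.*
2. *At most $O(\omega^{1/4})$ coordinates have weight below $1/12$.*
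3. *For $0\le z<1/3$, the sets $U:=\{i:a_i\le z\}$ and $V:=\{i:\frac13<a_i<\frac{1-z}2\}$ satisfy $|U||V|=O(\omega^2)$.*

Benchetrit et al. (2018, Lemma 9) split the weights at $1/2$ and apply Hadamard's inequality. We split at $1/3$. A tight set then contains at most two large weights, so the large weights form a graph. Long paths in this graph could still produce large determinants. Part 3 of Proposition 2 controls how often the small weights occur along such paths.

**Proposition 3 (Denominators).** *Let $\mathbf a\ge\mathbf 0$. If every light set belongs to $A$ and the tight sets span $\mathbb R^n$, then $q\mathbf a$ is integral for some positive integer $q\le2^{O(\omega(A))}$.*

### 3.2. Rank

Next we bound the rank of an inequality in terms of the logarithm of its denominator.

**Proposition 4 (Rank of an Inequality).** *Let $\mathbf a\ge\mathbf 0$, and let $q$ be a positive integer with $q\mathbf a$ integral. Let $R\subseteq[0,1]^n$ be a rational polytope whose binary points satisfy $\mathbf a^\top\mathbf x\ge1$.*

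1. *If every light set has fewer than $p$ elements, then $\mathbf a^\top\mathbf x\ge1$ is valid after at most $51p(2p+\log q+1)+1$ rounds of CG cuts.*
2. *If exactly $t$ coordinates have weight below $1/12$, then it is valid after $O(\log q+t^4+1)$ rounds.*

The proof adapts the scaling and the induction over faces of Eisenbrand and Schulz (2003), which build on Chvátal et al. (1989). Each phase halves the violation of the inequality, at a cost set by the error of rounding a multiple of $\mathbf a$ to an integer vector. For part 2, a Dirichlet-type pigeonhole argument shows that this error is constant at all but $2t^2$ scales. Theorem 1 follows from Propositions 1–4.

## 4. An Extremal Family

Put $\alpha_j:=\frac13\big(1-(-\frac12)^j\big)$ for $j\ge0$. Then
$$
\alpha_0=0,\qquad\alpha_{j-1}+2\alpha_j=1,\qquad\tfrac14\le\alpha_j\le\tfrac12\qquad(j\ge1).\tag{2}
$$
Divide $3s$ coordinates into blocks $B_1,\dots,B_s$ of size three. Give every coordinate of $B_j$ the weight $\alpha_j$, and define
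$$
A_s:=\{\mathbf x\in\{0,1\}^{3s}:\ \mathbf a^\top\mathbf x<1\}.
$$

**Example 2.** Up to complementation, $A_1$ is the 2-tree of Example 1. The set $A_3$ consists of the binary points that violate
$$
4(x_1+x_2+x_3)+2(x_4+x_5+x_6)+3(x_7+x_8+x_9)\ge8.\qquad\square
$$

The sequence $\alpha_j$ is taken from Proposition 7 of Benchetrit et al. (2018). Our family is essentially theirs with its first variable fixed to one, which lowers the number of forbidden points from order $s^6$ to order $s^3$. The bound $q(A_s)\ge2^s$ is therefore only a small modification of their result.

The rank bound needs a different argument, because their method of tracking coefficient growth gives only $\Omega(s/\log s)$. Like Rothvoß and Sanità (2017), we keep a point just outside a facet and use the fact that short integer vectors approximate its normal poorly. Here the point also moves along the facet. In each round it moves toward the blocks that detect the cuts available in that round.

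## 5. Extensions

### 5.1. Decomposition into Chains and Trees

Zhang and Jiang (2026) observe that every set is a union of chains. This suggests strengthening (NG) with the exact hulls for simple subsets of $A$. The next result shows that the rank can remain of the same order, even if all such subsets are used together.

**Corollary 2 (Simple Subsets Do Not Suffice).** *Let $C$ be as in Theorem 1 and let $s\ge24C$. Let $R$ be the intersection of the polytopes $P_B$ over all nonempty $B\subseteq A_s$ with $\omega(B)\le s/(12C)$. Then $R$ is a relaxation of $P_{A_s}$ of rank greater than $s/12$.*

The admissible sets $B$ include every chain and every subset that induces a forest. They also include every subset of at most $(s/12C)^3$ points, which is at least a fixed fraction of $|A_s|$.

### 5.2. Bounded Notch

Benchetrit et al. (2018) use two further parameters of $\{0,1\}^n\setminus A$. The *notch* $p$ is the least integer such that no $p$-dimensional face of the cube has all its vertices in $A$. The *gap* $\Delta$ is the least integer such that $P_A$ is described by inequalities $\sum_ic_i|x_i-v_i|\ge\delta$ with binary $\mathbf v$, nonnegative integers $c_i$ and $\delta\le\Delta$, and hyperplanes spanned by binary points.

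They prove that the rank is at most $p+\Delta-1$. They also show that $\Delta$ is bounded for $p\le3$ and unbounded for $p=7$, and ask about $p\in\{4,5,6\}$.

**Corollary 3 (Notch and Gap).** *Let $A\subsetneq\{0,1\}^n$ be nonempty, and let its complement have notch $p$ and gap $\Delta$. Then every relaxation of $P_A$ has rank at most $51p(2p+\log\Delta+1)+1$. Moreover, for each fixed $p\ge4$:*

1. *the gap is unbounded among sets of notch $p$;*
2. *among sets of notch at most $p$ and gap at most $\Delta$, the maximum rank is $\Theta(\log\Delta)$ as $\Delta\to\infty$, with constants depending on $p$.*

## 6. Conclusion

The half-integral descriptions for chains and 2-trees are the start of a sequence whose worst-case growth we have determined. Both the bit length of the coefficients and the CG rank grow like the cube root of the number of forbidden points, and like the square root of their treewidth.

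These results concern descriptions in the original variables. They do not bound the running time of generalized dual decomposition, which can use compact extended formulations instead. We have not determined the leading constants, or the corresponding rates for split cuts.

## References

Angulo G (2026) Polyhedral bounds for forbidden-vertices sets and no-good cut relaxations. Preprint, Optimization Online, July 2026.

Angulo G, Ahmed S, Dey SS, Kaibel V (2015) Forbidden vertices. *Math. Oper. Res.* 40(2):350–360.

Benchetrit Y, Fiorini S, Huynh T, Weltge S (2018) Characterizing polytopes in the 0/1-cube with bounded Chvátal–Gomory rank. *Math. Oper. Res.* 43(3):718–725. Statements are cited from arXiv:1611.06593.

Chvátal V, Cook W, Hartmann M (1989) On cutting-plane proofs in combinatorial optimization. *Linear Algebra Appl.* 114/115:455–499.

Cifuentes D, Dey SS, Xu J (2024) Lagrangian dual for integer optimization with zero duality gap that admits decomposition. arXiv:2411.12085.

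Cornuéjols G, Lee D (2018) On some polytopes contained in the 0,1 hypercube that have a small Chvátal rank. *Math. Program.* 172:467–503.

Eisenbrand F, Schulz AS (2003) Bounds on the Chvátal rank of polytopes in the 0/1-cube. *Combinatorica* 23(2):245–261.

Grossman JW, Kulkarni DM, Schochetman IE (1995) On the minors of an incidence matrix and its Smith normal form. *Linear Algebra Appl.* 218:213–224.

Robertson N, Seymour PD (1986) Graph minors. II. Algorithmic aspects of tree-width. *J. Algorithms* 7(3):309–322.

Rothvoß T, Sanità L (2017) 0/1 polytopes with quadratic Chvátal rank. *Oper. Res.* 65(1):212–220.

Schrijver A (1980) On cutting planes. *Ann. Discrete Math.* 9:291–296.

Zhang P, Jiang R (2026) Generalized dual decomposition. arXiv:2605.14273.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

A nonzero piece $\ell$ cannot vanish at $n+1$ affinely independent points, so $\ell(\mathbf v)=1$ for some $\mathbf v\in A$. Complement variables so that $\mathbf v=\mathbf 0$. Since $\ell\le1$ at the unit vectors, $\ell=1-\mathbf a^\top\mathbf x$ with $\mathbf a\ge\mathbf 0$. On a light set $\ell$ is positive, so that set belongs to $A$.

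The binary points with $\ell=I_A$ span $\mathbb R^n$, and each has weight 0 or 1. If all had weight 0, then $\mathbf a=\mathbf 0$ and $A=\{0,1\}^n$. Hence a tight set $S$ exists. If $a_i=0$, then $S\triangle\{i\}$ is also tight, so the $i$th unit vector lies in the span of the tight sets. This span therefore contains all sets of weight 0 or 1, and it equals $\mathbb R^n$. $\square$

### A.2. Proof of Proposition 2

Write $k:=|A|$ and $\tau:=\operatorname{tw}(A)$. For disjoint nonempty sets $U_1,\dots,U_d\subseteq[n]$, a *transversal* consists of one element from each. We first record a standard separator argument.

**Lemma 1.** *Suppose that $A$ contains every transversal, and every transversal enlarged by one element of $\bigcup_jU_j$. Then $\prod_j|U_j|\le2(d+1)(\tau+1)$.*

*Proof.* Let $H$ be the graph on the transversals that joins two of them when they differ in exactly one $U_j$. Two adjacent transversals are both cube neighbors of their union, and the union determines the pair. So the graph on $A$ contains a subdivision of $H$, and $H$ has treewidth at most $\tau$.

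By Robertson and Seymour (1986), there is a set $Z$ of at most $\tau+1$ vertices such that each component of $H-Z$ contains at most half the vertices of $H$. Choose two independent uniform transversals. Walk from the first to the second by replacing the elements in $U_1,\dots,U_d$ in order.

With probability at least $1/2$, the endpoints do not lie in a common component of $H-Z$, and then the walk meets $Z$. Each of its $d+1$ points is uniformly distributed. Hence $\frac12\le(d+1)|Z|/\prod_j|U_j|$. $\square$

Suppose that $m$ coordinates have weight below $1/(d+1)$. Any set of at most $d+1$ of them is light. Counting these sets and applying Lemma 1 gives
$$
\binom m{d+1}\le k,\qquad\lfloor m/d\rfloor^d\le2(d+1)(\tau+1).
$$
Taking $d=2$ proves part 1. Taking $d=11$ gives $m=O(k^{1/12})$ and $m=O((\tau+1)^{1/11})$, which proves part 2.

For part 3, we may assume that $U$ and $V$ are nonempty. One element of $U$ and at most two of $V$ weigh less than $z+(1-z)=1$. Two elements of $U$ and one of $V$ weigh less than $(1+3z)/2<1$. Lemma 1 therefore gives $|U||V|\le6(\tau+1)$.

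We also have $|U|\binom{|V|}2\le k$. With part 1, this yields $|U||V|\le|U|+\sqrt{2k|U|}=O(k^{2/3})$. The two bounds together prove part 3. $\square$

### A.3. Proof of Proposition 3

Write $\omega:=\omega(A)$. List the distinct weights other than $0$ and $1/3$. These are the *small values* $z_1<\dots<z_m$ in $(0,1/3)$ and the *large values* $y_1,y_2,\dots$ above $1/3$. By Proposition 2, $m=O(\omega)$.

Each tight set gives an equation whose coefficients count how often each value occurs in the set. Together these equations read
$$
\mathbf M\mathbf z+\mathbf L\mathbf y=\boldsymbol\beta.
$$
Here $\mathbf M$ and $\mathbf L$ are nonnegative integer matrices, $3\boldsymbol\beta$ is integral, and every row sum of $\mathbf L$ is at most 2.

The matrix $[\mathbf M\ \mathbf L]$ has full column rank. Indeed, a nonzero kernel vector would lift to a nonzero vector of $\mathbb R^n$ orthogonal to all tight sets: give each coordinate the entry of its value, and give zero to coordinates of weight $0$ or $1/3$.

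View $\mathbf L$ as the incidence matrix of a multigraph on the large values. A row of sum 2 is an edge or a loop, and a row of sum 1 is a half-edge. A loop counts as an odd cycle.

**Step 1: Reduction to the small values.** Let $\Lambda:=\frac13\mathbb Z+\sum_r\mathbb Zz_r$. Every component of the multigraph contains a half-edge or an odd cycle. Otherwise its two-coloring by $\pm1$ would give a kernel vector of $\mathbf L$.

The two values on an edge sum to an element of $\Lambda$, and the value on a half-edge lies in $\Lambda$. Propagating these relations through each component gives
$$
2y_l\in\Lambda\quad\text{for all }l.\tag{3}
$$
If $m=0$, then $q=6$ works. Assume from now on that $m\ge1$.

**Step 2: A minimal subsystem.** Choose an inclusion-minimal set $\mathcal R$ of rows whose span contains the $m$ unit vectors of the small values. These rows are linearly independent. Let $[\bar{\mathbf M}\ \bar{\mathbf L}]$ be the submatrix on these rows with its zero columns deleted, and let $b$ be the number of columns of $\bar{\mathbf L}$. Then $|\mathcal R|\le m+b$.

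Let $\mathbf u^r$ be the vector of row multipliers that produces the $r$th unit vector. Then $(\mathbf u^r)^\top\bar{\mathbf L}=\mathbf 0$. By minimality,
$$
\text{every row of }\mathcal R\text{ has a nonzero multiplier in some }\mathbf u^r.\tag{4}
$$
Hence each column of $\bar{\mathbf L}$ has at least two nonzero entries. Summing the entries of $\bar{\mathbf L}$ by rows and by columns gives
$$
\sum_{\text{rows}}(2-\text{row sum})+\sum_{\text{columns}}(\text{column sum}-2)=2|\mathcal R|-2b\le2m,\tag{5}
$$
and all terms on the left are nonnegative.

Let $\mathbf B$ be a nonsingular square matrix formed by $|\mathcal R|$ columns of $[\bar{\mathbf M}\ \bar{\mathbf L}]$. It contains every column of $\bar{\mathbf M}$, since otherwise some $\mathbf u^r\ne\mathbf 0$ would annihilate it. By Cramer's rule, $(\det\mathbf B)\mathbf u^r$ is integral. Since $z_r=(\mathbf u^r)^\top\boldsymbol\beta_{\mathcal R}$, the number $3(\det\mathbf B)z_r$ is an integer. By (3), we may take $q=6|\det\mathbf B|$.

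**Step 3: Minors of $\bar{\mathbf L}$.** We show that every minor of $\bar{\mathbf L}$ has absolute value at most $4^m$. This uses the usual analysis of incidence matrices (cf. Grossman et al. 1995).

Take a nonsingular square submatrix, and repeatedly expand its determinant along a row or column of sum 1. In the remaining square matrix, all row and column sums are at least 2 and all row sums are at most 2. So all these sums equal 2, and the matrix is the incidence matrix of vertex-disjoint cycles. By nonsingularity the cycles are odd, and each contributes a factor 2 to the absolute determinant.

Suppose that all columns of one such cycle have sum exactly 2 in $\bar{\mathbf L}$. Then these columns meet only the rows of that cycle. Its incidence matrix is nonsingular, so every $\mathbf u^r$ vanishes on those rows, contradicting (4). Each cycle therefore contains a column of sum at least 3. By (5), there are at most $2m$ cycles, which proves the claim.

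Let $\sigma_r\ge1$ be the sum of column $r$ of $\bar{\mathbf M}$. Expanding $\det\mathbf B$ along the columns of $\bar{\mathbf M}$ gives
$$
|\det\mathbf B|\le4^m\prod_{r=1}^m\sigma_r.\tag{6}
$$

**Step 4: Column sums.** Let $\mathcal R_r$ consist of the rows of $\mathcal R$ that involve at least one of $z_r,\dots,z_m$. If such a row has sum 2 in $\bar{\mathbf L}$, then it involves a large value that is at most $(1-z_r)/2$.

Let $b_r$ be the number of large values that are at most $(1-z_r)/2$. At least $r$ coordinates have weight at most $z_r$, so Proposition 2(3) gives $b_r\le1+O(\omega^2/r)$. By (5), and since $r\le m=O(\omega)$,
$$
|\mathcal R_r|\le2b_r+2m=O(\omega^2/r).\tag{7}
$$

Let $m_0$ be the number of small values below $1/12$. By Proposition 2(2), both $m_0$ and the entries in the first $m_0$ columns are $O(\omega^{1/4})$. By (7), $\sigma_r=O(\omega^{9/4})$ for $r\le m_0$. Hence $\sum_{r\le m_0}\ln\sigma_r=O(\omega)$.

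A tight set has at most 12 elements of weight at least $1/12$. Put $J_j:=\{r:\ m_0<r\le m,\ 2^j\le r<2^{j+1}\}$. For $2^j\le m$, (7) gives
$$
\sum_{r\in J_j}\sigma_r\le12|\mathcal R_{2^j}|=O(\omega^2/2^j).
$$
Using $\ln\sigma\le3\sigma^{1/3}$, Hölder's inequality and $|J_j|\le2^j$, we obtain
$$
\sum_{r>m_0}\ln\sigma_r\le3\sum_{j:\,2^j\le m}|J_j|^{2/3}\Big(\sum_{r\in J_j}\sigma_r\Big)^{1/3}=O\big((\omega^2m)^{1/3}\big)=O(\omega).
$$
Together with (6), this proves $q\le2^{O(\omega)}$. $\square$

### A.4. Proof of Proposition 4

We use two results of Schrijver (1980). The closure $P'$ of a rational polytope $P$ is a rational polytope, and every face $F$ of $P$ satisfies $F'=F\cap P'$.

For $P\subseteq[0,1]^n$, let $P[S]$ be the face on which $x_i=1$ for all $i\in S$. It follows that $P^{(\rho)}[S]=(P[S])^{(\rho)}$.

Say that $\lambda>0$ *has error* $\eta\ge1$ if some $\mathbf c\in\mathbb Z^n$ satisfies
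$$
|\mathbf c^\top\mathbf x-\lambda\,\mathbf a^\top\mathbf x|\le\eta\,(1+\mathbf a^\top\mathbf x)\qquad\forall\mathbf x\in[0,1]^n.\tag{8}
$$

**Lemma 2 (Halving).** *Let $P\subseteq R$ be a rational polytope, let $S$ be light, and let $0<\epsilon\le1$. Suppose that $\mathbf a^\top\mathbf x\ge1-\epsilon$ on $P[S]$, and that $\mathbf a^\top\mathbf x\ge1-\epsilon/4$ on $P[S\cup\{i\}]$ for all $i\notin S$. If some $\lambda\in[16\eta/\epsilon,32\eta/\epsilon]$ has error $\eta$, then $\mathbf a^\top\mathbf x\ge1-\epsilon/2$ on $P^{(\rho)}[S]$ for some $\rho\le51\eta$.*

*Proof.* Take $\mathbf c$ from (8), and put
$$
\gamma_-:=\lambda(1-\epsilon)-2\eta,\qquad\gamma_+:=\lambda(1-\epsilon/4)-2\eta.
$$
By (8) and $\lambda\ge\eta$, we have $\mathbf c^\top\mathbf x\ge\gamma_-$ on $P[S]$ and $\mathbf c^\top\mathbf x\ge\gamma_+$ on each $P[S\cup\{i\}]$. One round applied to $P[S]$ gives $\mathbf c^\top\mathbf x\ge\lceil\gamma_-\rceil$.

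Suppose that $\mathbf c^\top\mathbf x\ge\gamma$ is valid for an iterate $Q$ of $P[S]$, where $\gamma<\gamma_+$ is an integer. The face $F:=\{\mathbf x\in Q:\mathbf c^\top\mathbf x=\gamma\}$ misses every $P[S\cup\{i\}]$. So for all $i\notin S$ we have $x_i<1$ on $F$, and hence $x_i=0$ on $F'$.

The only possible point of $F'$ is thus the incidence vector of $S$. It is not in $R$, because $S$ is light. Therefore $F\cap Q'=F'=\varnothing$, and $\mathbf c^\top\mathbf x\ge\gamma+1$ is valid for $Q^{(2)}$.

Repeating this step, we reach $\mathbf c^\top\mathbf x\ge\gamma_+$ after at most
$$
1+2(\gamma_+-\gamma_-+1)\le48\eta+3\le51\eta
$$
rounds. By (8), a point with $\mathbf a^\top\mathbf x<1-\epsilon/2$ satisfies $\mathbf c^\top\mathbf x<\lambda(1-\epsilon/2)+2\eta\le\gamma_+$, so it has been cut off. $\square$

**Part 1.** Fewer than $p$ coordinates have weight below $1/p$. Hence $\sum_ix_i\le p(1+\mathbf a^\top\mathbf x)$ on the cube. Rounding $\lambda\mathbf a$ to a nearest integer vector shows that every $\lambda$ has error $p$.

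Say that an iterate $P$ of $R$ has *level* $j\in\mathbb Z$ if
$$
\mathbf a^\top\mathbf x\ge1-2^{-j-2|S|}\quad\text{on }P[S]\qquad\text{for every }S\subseteq[n].
$$
The condition is automatic when $S$ is not light, and also when $j+2|S|\le0$. So $R$ has level $-2p$.

*Phase $j$* passes from level $j$ to level $j+1$. Only light sets $S$ with $h:=j+2|S|\ge0$ need attention. For each of them, level $j$ supplies the hypotheses of Lemma 2 with $\epsilon=2^{-h}$. Each round acts on all faces at once, so the phase takes at most $51p$ rounds.

After $2p+\lfloor\log q\rfloor+1$ phases, the case $S=\varnothing$ gives $q\,\mathbf a^\top\mathbf x>q-1$. One more round gives $\mathbf a^\top\mathbf x\ge1$.

**Part 2.** Let $T$ be the set of the $t$ coordinates of weight below $1/12$. The argument above applies with $p=t+12$. We show that most phases are cheap.

Call an integer $h\ge0$ *good* if some $\lambda\in[96\cdot2^h,192\cdot2^h]$ satisfies
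$$
\sum_{i\in T}\operatorname{dist}(\lambda a_i,\mathbb Z)\le1,
$$
and *bad* otherwise. Such a $\lambda$ has error 6, because rounding the other coordinates contributes at most $\frac12\sum_{i\notin T}x_i\le6\,\mathbf a^\top\mathbf x$. By Lemma 2, phase $j$ takes at most 306 rounds unless one of $j,j+2,\dots,j+2(p-1)$ is bad.

We claim that at most $2t^2$ integers are bad. This is clear if $t=0$. Otherwise, let $H$ be a finite set of bad integers of the same parity. For $G\subseteq H$, put $\lambda_G:=144\sum_{h\in G}2^h$.

Divide $[0,1)^T$ into $t^t$ boxes of side $1/t$. Suppose that $2^{|H|}>t^t$. Then for two distinct subsets $G_1,G_2$ of $H$, the fractional parts of $(\lambda_{G_1}a_i)_{i\in T}$ and $(\lambda_{G_2}a_i)_{i\in T}$ lie in the same box. So $\lambda:=|\lambda_{G_1}-\lambda_{G_2}|$ satisfies $\sum_{i\in T}\operatorname{dist}(\lambda a_i,\mathbb Z)\le1$. For $h:=\max(G_1\triangle G_2)$,
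$$
|\lambda-144\cdot2^h|\le144\cdot2^h\big(\tfrac14+\tfrac1{16}+\cdots\big)=48\cdot2^h.
$$
Thus $h$ is good, a contradiction. Hence $|H|\le t\log t\le t^2$, and the claim follows.

At most $2t^2p$ phases involve a bad integer. The total number of rounds is therefore at most
$$
306(2p+\log q+1)+2t^2p\cdot51p+1=O(\log q+t^4+1).\qquad\square
$$

### A.5. Proof of Theorem 1

Put a nonzero piece in the normal form of Proposition 1. By Proposition 3, its denominator is $q\le2^{O(\omega(A))}$. By Proposition 2, it has $t=O(\omega(A)^{1/4})$ weights below $1/12$.

By Proposition 4(2), the inequality $\mathbf a^\top\mathbf x\ge1$ is valid after $O(\omega(A))$ rounds, starting from any relaxation of $P_A$. This holds for every nonzero piece, so (1) completes the proof. $\square$

### A.6. Proof of Theorem 2

Write $A:=A_s$.

**Size and treewidth.** By (2), every set in $A$ has at most three elements. Hence $|A|\le\sum_{i\le3}\binom{3s}i\le8s^3$. The sets of even size form a vertex cover of the graph on $A$, so $\operatorname{tw}(A)\le1+\binom{3s}2\le5s^2$.

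**Denominator.** Let $\mathcal T_1$ consist of the pairs in $B_1$. For $j\ge2$, let $\mathcal T_j$ consist of the sets made of one element of $B_{j-1}$ and two of $B_j$. All these sets are tight by (2).

From each $\mathcal T_j$, choose three sets that use the three different pairs of $B_j$. Their incidence matrix is block triangular with nonsingular diagonal blocks. So $1-\mathbf a^\top\mathbf x\le I_A$ holds with equality at $\mathbf 0$ and at $3s$ linearly independent points, and $1-\mathbf a^\top\mathbf x$ is a piece. Each $2^j\alpha_j$ with $j\ge1$ is an odd integer, so the denominator of this piece is $2^s$.

The all-one vector lies in $P_A$ and is not tight. Hence $P_A$ is full-dimensional, and $\Phi:=\{\mathbf x\in P_A:\mathbf a^\top\mathbf x=1\}$ is a facet.

**Rank.** Let $\mathbf b_j\in\Phi$ be the average of the members of $\mathcal T_j$. For $j\in[s]$, define
$$
\mathbf u_j:=2^{-j}\mathbf b_1+\sum_{i=1}^j2^{i-j-1}\mathbf b_i\ \in\Phi.
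$$

**Lemma 3.** *Let $\mathbf c\in\mathbb Z^{3s}$ and $\gamma:=\min_{\mathbf x\in P_A}\mathbf c^\top\mathbf x$. If $j\in[s]$ and $1\le\gamma\le2^{j-1}$, then $\mathbf c^\top\mathbf u_j\ge\gamma(1+2^{-j}/3)$.*

*Proof.* Let $\bar c_i$ be the mean of $\mathbf c$ on $B_i$. Put $\delta_0:=0$ and $\delta_i:=\bar c_i-\gamma\alpha_i$. By (2),
$$
\delta_{i-1}+2\delta_i=\mathbf c^\top\mathbf b_i-\gamma\ge0.
$$
Solving this recurrence gives
$$
|\delta_j|\le\sum_{i=1}^j2^{i-j-1}(\mathbf c^\top\mathbf b_i-\gamma)\le\mathbf c^\top\mathbf u_j-\gamma.
$$
On the other hand, $3\delta_j=(3\bar c_j-\gamma)+\gamma(-\frac12)^j$. The first term is an integer, and the second has absolute value $\gamma2^{-j}\le\frac12$. Hence $|3\delta_j|\ge\gamma2^{-j}$. $\square$

Put $\epsilon_\rho:=2^{-6\rho-2}$. We show by induction that, for each integer $0\le\rho\le(s+1)/6$, some $\mathbf w_\rho\in\Phi$ satisfies
$$
(1-\epsilon_\rho)\mathbf w_\rho\in R_A^{(\rho)}.\tag{9}
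$$
For $\rho=0$, take $\mathbf w_0:=\mathbf b_1$. The point $\frac34\mathbf b_1$ has three entries equal to $\frac12$, so it satisfies every no-good cut.

Suppose that (9) holds and that $\rho+1\le(s+1)/6$. Write $\epsilon:=\epsilon_\rho$ and $j:=6\rho+5\le s$, so that $2^{j-1}=4/\epsilon$. Put
$$
\mathbf w_{\rho+1}:=\tfrac12(\mathbf w_\rho+\mathbf u_j),\qquad\hat{\mathbf x}:=(1-\epsilon/64)\,\mathbf w_{\rho+1}.
$$
Fix $\mathbf c\in\mathbb Z^{3s}$. Let $\gamma\in\mathbb Z$ and $\mu$ be its minima over $P_A$ and $R_A^{(\rho)}$, respectively, and put $\nu:=\mathbf c^\top\mathbf w_\rho\ge\gamma$. Then $\lceil\mu\rceil\le\gamma$, and (9) gives $\mu\le(1-\epsilon)\nu$. We check that $\mathbf c^\top\hat{\mathbf x}\ge\lceil\mu\rceil$ in three cases.

1. If $\gamma\le0$, then $\mathbf c^\top\hat{\mathbf x}\ge(1-\epsilon/64)\gamma\ge\gamma$.
2. If $1\le\gamma\le4/\epsilon$, then Lemma 3 gives $\mathbf c^\top\hat{\mathbf x}\ge(1-\epsilon/64)(1+\epsilon/48)\gamma\ge\gamma$.
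3. If $\gamma>4/\epsilon$, then $\epsilon\nu>4$, and
$$
\mathbf c^\top\hat{\mathbf x}\ge\frac{\nu+\gamma}2-\frac{\epsilon\nu}{64}=\frac{(1-\epsilon)\nu+\gamma}2+\frac{31}{64}\epsilon\nu>\mu+1.
$$

Thus $\hat{\mathbf x}\in R_A^{(\rho+1)}$, which completes the induction. The point in (9) violates $\mathbf a^\top\mathbf x\ge1$. So the rank of $R_A$ is at least $\lfloor(s+1)/6\rfloor+1>s/6$. $\square$

### A.7. Proof of Corollary 2

Write $A:=A_s$ and $\rho:=\lfloor s/12\rfloor$. Every singleton of $A$ is admissible, so $R$ is a relaxation of $P_A$.

For each admissible $B$, we have $R_A\subseteq R_B$, and Theorem 1 gives $R_B^{(\rho)}=P_B$. The closure is monotone under inclusion, so $R_A^{(\rho)}\subseteq R$. If $R$ has rank $\rho'$, then $R_A$ has rank at most $\rho+\rho'$. Theorem 2 now gives $\rho'>s/12$. $\square$

### A.8. Proof of Corollary 3

Take an inequality in a description that attains the gap. If $\delta=0$, it is valid for the cube. Otherwise, complement variables and divide by $\delta$ to obtain $\mathbf a^\top\mathbf x\ge1$.

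The subsets of a light set $S$ are the vertices of an $|S|$-dimensional face, and they all lie in $A$. So $|S|<p$, and Proposition 4(1) with $q=\delta$ gives the rank bound.

For $s\ge2$, the set $A_s$ contains every subset of $B_2$ and no set of four elements. Its complement therefore has notch 4. The facet $\Phi$ shows that the gap is at least $2^s$. Replacing $A_s$ by $A_s\times\{0,1\}^{p-4}$ raises the notch to $p$ and keeps this facet inequality. This proves statement 1.

By (1), Proposition 1 and Theorem 1, the gap for $A_s$ is at most $q(A_s)\le2^{2Cs}$. Taking $s=\lfloor(\log\Delta)/(2C)\rfloor$ in Theorem 2 gives rank $\Omega(\log\Delta)$. With the rank bound above, this proves statement 2. $\square$
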